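# Optimal Dimensionality Reduction for Sparse Categorical Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A categorical vector records, for each of $n$ attributes, one of $c$ unordered values or a blank. Bera, Pratap and Verma showed how to compress vectors with at most $\sigma$ non-blank attributes to $O(\sigma\log c)$ bits, so that a Hamming distance $h$ can be estimated to within $O(\sqrt{\sigma L})$ with probability $1-\delta$, where $L=\ln(1/\delta)$. We determine the optimal sketch size, up to an absolute constant, for every $\delta$ and every prescribed error $\Delta(h)$ satisfying mild regularity conditions. It is the sum of $k\ln(1+kL/\Delta(k)^2)+kL/\Delta(k)$ over the dyadic distance scales $k$. Our sketches are built in one pass and can be updated, and their size depends on neither $n$ nor $c$. The lower bound holds for arbitrary sketches of binary vectors. In particular, for polynomially small $\delta$, $O(\sigma)$ bits give error $\sqrt{hL}\,e^{-\sqrt{\sigma/h}}$, so distances up to $\sigma/\ln^2\sigma$ are found exactly. A variant removes the $\log(1/\varepsilon)$ term from the Kane–Nelson–Woodruff space bound for estimating the Hamming norm of a stream.

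## 1 Introduction

Survey answers, genotypes and shopping baskets are described by attributes whose values are labels without any order. Under label encoding such a record is a vector in $\{0,1,\dots,c\}^n$, where $0$ marks a missing attribute. The dimension $n$ is often huge, while a record has few non-missing attributes. We call a vector *$\sigma$-sparse* if it has at most $\sigma$ of them.

Clustering and similarity search compare these vectors by their Hamming distance
$$h=HD(x,y)=|\{i: x_i\ne y_i\}|.$$
It is therefore useful to replace each $x$ by a short *sketch* $\phi(x)$ from which distances can be estimated. Bera, Pratap and Verma [1] proposed FSketch for this purpose. It consists of $4\sigma$ residues modulo a prime $p$, and their main theorem bounds its error by $O(\sqrt{\sigma\ln(2/\delta)})$ with probability $1-\delta$.

As in [1], the map $\phi$ is drawn at random once for the whole dataset, and its description is not counted in the size of a sketch. An estimator computes an integer $\hat h$ from $\phi(x)$, $\phi(y)$ and this shared randomness. We call $\phi$ *additive* if $\phi(x)=\sum_i \xi_i(x_i)$ in some abelian group, with $\xi_i(0)=0$. An additive sketch can be built in one pass and updated whenever an attribute changes.

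**Problem statement:** An application may need high precision for near neighbours and much less for distant pairs, so we let the permitted error depend on the distance. An *error profile* is a non-decreasing function $\Delta:\{0,\dots,2\sigma\}\to[1,\infty)$ with
$$\Delta(0)\le \sigma/128,\qquad \Delta(h)\le\max\{\Delta(0),\,h/64\}.$$
Some such restriction is necessary, since the answer $\hat h=0$ always has error $h$. A sketch is *$(\Delta,\delta)$-accurate* if
$$\Pr\big[|\hat h-h|\ge\Delta(h)\big]\le\delta$$
for every pair of $\sigma$-sparse vectors. Thus $\Delta\equiv1$ asks for the exact distance. How many bits does a $(\Delta,\delta)$-accurate sketch need?

### 1.1 Challenges in the existing approaches

A cell of FSketch shows whether some differing attribute was hashed to it, but not how many were. Collisions therefore produce noise that a larger $p$ cannot remove. Moreover, labels that are congruent modulo $p$ cannot be told apart. The guarantee thus needs $p>c$, which costs $\Theta(\sigma\log(c+1))$ bits.

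The usual remedies are wasteful. Sparse recovery finds $h$ exactly, but its cost grows with $n$ and $c$. Taking a median of repetitions multiplies the size by $\log(1/\delta)$, which is not optimal for small errors. The lower bounds we know of concern one additive or one relative error. They do not say which combinations of accuracies a single sketch can offer at different distances.

### 1.2 Overview of results

Throughout, $0<\delta\le1/3$ and $L=\ln(1/\delta)$. Define
$$\Psi(k,D)=k\ln\Big(1+\frac{kL}{D^2}\Big)+\frac{kL}{D}.$$
The *scales* of a profile are the powers of two in $[64\Delta(0),\sigma]$. We denote this set by $\mathcal K$.

**Theorem 1.** *Let $\Delta$ be an error profile and let $B^*=\sum_{k\in\mathcal K}\Psi(k,\Delta(k))$.*

1. *For all $n$ and $c$ there is an additive $(\Delta,\delta)$-accurate sketch of $O(B^*)$ bits. Two distinct vectors receive distinct sketches with probability at least $1-\delta$.*
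2. *If $n\ge3\sigma^2/\delta$, every $(\Delta,\delta)$-accurate sketch has $\Omega(B^*)$ bits. This holds even if $c=1$ and the estimator is given all of $y$.*

*The implied constants are absolute.*

**Accuracy of the estimates:** Four choices of profile show what the theorem gives.

**Corollary 2.** *The following hold, with $n\ge3\sigma^2/\delta$ assumed in the lower bounds.*

*(a) For a uniform error $1\le D\le\sigma/128$, the optimal size is*
$$\Theta\big(\sigma\ln(1+\sigma L/D^2)+\sigma L/D\big).$$

*(b) For $\Delta(h)=\max\{1,\varepsilon h\}$ with $\varepsilon\le1/64$ and $\sigma\ge L/\varepsilon^2$, it is*
$$\Theta\big(\varepsilon^{-2}L\ln(2+\varepsilon^2\sigma/L)+\varepsilon^{-1}L\ln(1+L)\big).$$

*(c) For large $\sigma$ and $L\le\ln^2\sigma$, a sketch of $O(\sigma)$ bits achieves, with probability $1-\delta$,*
$$|\hat h-h|\le\sqrt{hL}\;e^{-\sqrt{\sigma/h}}.$$
*In particular $\hat h=h$ if $h\le\sigma/\ln^2\sigma$.*

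*(d) For constant $\delta$ and large $\sigma$, the profile $\max\{1,\sqrt h\,e^{-\sigma/h}\}$ costs $\Theta(\sigma\log\log\sigma)$ bits, although each scale alone costs $O(\sigma)$.*

Part (c) improves the main theorem of [1] in both size and error. Part (a) shows that the error $\sqrt{\sigma L}$ of [1] costs exactly $\Theta(\sigma)$ bits, and it gives the price of every smaller error.

**A lightweight sketch:** Our main building block, RankSketch, replaces each residue of FSketch by a $t\times t$ binary matrix and compares cells by the rank of their difference. With $O(\sigma t+t^2)$ bits its error is $O(2^{-t/4}\sqrt{hL}+L)$, for every $\delta$ at once. Estimation takes one pass over the two sketches.

**Linear sketches:** FSketch is linear over the integers, so it can be updated from an increment alone. This stronger property can be kept at a doubly logarithmic cost in $c$.

**Theorem 3.** *For every profile there is a $(\Delta,\delta)$-accurate sketch that is a group homomorphism on $\mathbb Z^n$ and has*
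$$O\Big(L\,\log\log(c+3)\sum_{k\in\mathcal K}\big(k/\Delta(k)\big)^2\Big)$$
*bits. Its guarantee holds for all integer vectors with $\|x-y\|_\infty\le c$ and $h\le2\sigma$.*

In particular, $O(\varepsilon^{-2}\log n\log\log(c+3))$ bits give a $(1\pm\varepsilon)$-estimate of the number of non-zero entries of a vector in $\{-c,\dots,c\}^n$, with constant probability. Kane, Nelson and Woodruff [4] use $O(\varepsilon^{-2}\log n\,(\log(1/\varepsilon)+\log\log c))$ bits. Our bound has the order of the streaming lower bound of [5], which was previously matched only for $\varepsilon\ge1/\mathrm{polylog}(c)$.

### 1.3 Organisation of the paper

Section 2 reviews earlier work. Section 3 constructs and analyses the sketches, Section 4 proves the lower bound, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Related work

**Dimensionality reduction:** Parities of random samples have been used to estimate Hamming distance since Kushilevitz, Ostrovsky and Rabani [6], and we use their idea to locate the scale of $h$. Odd sketches [7] and FSketch [1] invert the expected distance between two sketches, as we do. Verma, Pratap and Bera [2] later gave a binary embedding of categorical data.

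Göös, Harms, Imbach and Sokolov [11] represent Hamming distances up to $k$ by the rank of a single real $k\times k$ matrix. We borrow the use of rank. To reach the optimal size we use many small binary matrices, let them lose rank, and correct for the expected loss. The resulting distance is the sum-rank metric of coding theory [12].

**Sketching algorithms:** The closest work is by Green-Maimon and Zamir [3]. While settling the space needed for low-error estimation of the second frequency moment, they characterised the communication needed to estimate an intersection size to any additive error. For one-way protocols, the binary, constant-$\delta$ case of Corollary 2(a) should be credited to them. Theorem 1 adds the tight dependence on $\delta$ and on the whole error profile, and attains it with additive sketches over any alphabet.

For exact distances up to $k$, Huang, Shi, Zhang and Zhu [9] gave an $O(k\log k)$ protocol, and Sağlam [10] proved an $\Omega(k\log(k/\delta))$ lower bound. The order of the case $D=1$ is therefore also known. One case of our Lemma 10 uses the standard method of hashing and then storing a syndrome. For relative error in streams, Wang [8] matched the bound of [4] using sketches over finite fields. Our improvement applies the multilevel Monte Carlo method [18] to the random-prime fingerprints used in both papers.

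**Lower bounds:** Stacking instances of geometrically growing size, and revealing the larger ones, is a familiar device for relative error [13], [14]. Jayram and Woodruff [13] used it for small $\delta$. Swartworth, Woodruff and Zhou [15] recently proved a high-probability multi-scale bound for the second moment of an insertion-only stream.

Hadar, Liu, Polyanskiy and Shayevitz [16] derived the Gap-Hamming lower bound from a strong data processing inequality. We follow their approach, with an alphabet size tuned to $k$, $\Delta(k)$ and $\delta$. Sharp inequalities for the channel we use are due to Gu and Polyanskiy [17]. We include a short proof of the weaker form that we need.

*Table 1: Notation*

| Quantity | Symbol |
|---|---|
| true and estimated Hamming distance | $h$, $\hat h$ |
| sum-rank distance between sketches, and its mean | $f$, $g(h)$ |
| confidence parameters | $L=\ln(1/\delta)$, $\ell=\ln(4/\delta)$ |
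| set of scales, and smallest scale | $\mathcal K$, $k_0$ |

## 3 Category sketching and Hamming distance estimation

We first handle pairs whose distance is at most a given *capacity* $k$. We then combine several capacities to meet an error profile.

### 3.1 RankSketch construction

The parameters are the capacity $k$, an integer $t\ge4$, and a sampling rate $\beta\in(0,1]$. All random choices are independent.

> **Algorithm 1: Constructing the RankSketch of $x$**
>
> *Initialise*
> 1. Set $m=\lceil24\beta k/t\rceil$.
> 2. Keep each attribute $i$ with probability $\beta$, and give it a uniform cell $\rho(i)\in[m]$.
> 3. Draw uniform $u_i,v_{i,1},\dots,v_{i,c}\in\mathbb F_2^t$, and set $v_{i,0}=0$.
>
> *CreateSketch$(x)$*
> 1. Start with $m$ zero matrices $\phi_1(x),\dots,\phi_m(x)\in\mathbb F_2^{t\times t}$.
> 2. For each kept $i$ with $x_i\ne0$, add $u_iv_{i,x_i}^{\mathsf T}$ to $\phi_{\rho(i)}(x)$.

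The sketch is additive and has $mt^2\le24\beta kt+t^2$ bits.

**Observation 4.** *The matrix $\phi_j(x)-\phi_j(y)$ is the sum of $u_iw_i^{\mathsf T}$ over the kept attributes with $\rho(i)=j$ and $x_i\ne y_i$, where $w_i=v_{i,x_i}-v_{i,y_i}$. These vectors $u_i,w_i$ are independent and uniform.*

### 3.2 Hamming distance estimation

We compare sketches by the metric
$$f=\sum_{j=1}^m\operatorname{rank}\big(\phi_j(x)-\phi_j(y)\big).$$
By Observation 4, the distribution of $f$ depends on $x,y$ only through $h$. Write $g(h)=\mathbb E f$.

**Lemma 5.** *Let $M\in\mathbb F_2^{t\times t}$ have rank $r$, and let $u,w$ be independent and uniform. The rank of $M+uw^{\mathsf T}$ differs from $r$ by at most one. It equals $r+1$ with probability at least $1-2^{r+1-t}$.*

*Proof.* The first claim follows from subadditivity of rank. Write $M=AB^{\mathsf T}$, where $A$ and $B$ each have $r$ independent columns. Then $M+uw^{\mathsf T}=[A\;u][B\;w]^{\mathsf T}$. This has rank $r+1$ unless $u$ is in the column span of $A$ or $w$ is in that of $B$. Each of these events has probability $2^{r-t}$. ∎

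**Lemma 6.** *For $0\le h<k$, we have $g(h+1)-g(h)\ge\beta/2$.*

*Proof.* An additional differing attribute is kept with probability $\beta$. Its cell already holds $N\sim\mathrm{Bin}(h,\beta/m)$ terms, so it has rank at most $N$. Also $\mathbb E2^N\le e^{\beta h/m}\le e^{t/24}$. By Lemma 5, the expected change in its rank is at least
$$1-2\,\mathbb E2^{N+1-t}\ge1-4\cdot2^{-t}e^{t/24}\ge\tfrac12.\qquad∎$$

**Definition 7** (Estimator of Hamming distance). *The estimate $\hat h$ is an integer $a\in\{0,\dots,k\}$ minimising $|g(a)-f|$.*

If $h\le k$, then $|g(\hat h)-g(h)|\le2|f-g(h)|$. Lemma 6 therefore gives
$$|\hat h-h|\le\tfrac4\beta\,|f-g(h)|.\tag{1}$$

### 3.3 Analysis of the estimator

Let $N_j$ be the number of kept differing attributes in cell $j$. Define the *defect* of that cell as
$$Z_j=N_j-\operatorname{rank}\big(\phi_j(x)-\phi_j(y)\big),$$
and let $Z=\sum_jZ_j$. The point of using matrices is that the defect decreases exponentially in $t$, while the number of bits per attribute grows only linearly.

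**Lemma 8.** *Let $h\le k$. Then $\mathbb EZ\le8\beta h2^{-t/2}$, and with probability at least $1-\delta$,*
$$|f-g(h)|<\big(4\cdot2^{-t/4}+2\sqrt{1-\beta}\big)\sqrt{\beta h\ell}+3\ell.$$

The proof uses negative association of the cell loads and is in Appendix A.

**Lemma 9.** *Let $h\le k$.*

*(a) With probability at least $1-\delta$,*
$$|\hat h-h|<\big(16\cdot2^{-t/4}+8\sqrt{1-\beta}\big)\sqrt{h\ell/\beta}+12\ell/\beta.$$

*(b) If $\beta=1$ and $t\ge2\log_2(8k/\delta)$, then $\hat h=h$ with probability at least $1-\delta$.*

*Proof.* Part (a) follows from (1) and Lemma 8. In part (b) we have $f=h-Z$ and $\mathbb EZ\le\delta$, so $f=h$ with probability at least $1-\delta$. The same bound on the mean gives $a-\frac13\le g(a)\le a$ for every $a\le k$. Hence $f=h$ implies $\hat h=h$. ∎

### 3.4 Sketches for an error profile

**Lemma 10.** *For $1\le D\le k$ there is an additive sketch of $O(\Psi(k,D))$ bits such that $\Pr[|\hat h-h|\ge D]\le\delta$ whenever $h\le k$.*

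For $D\ge24\ell$ this is a RankSketch with suitable parameters. For smaller $D$ we store the syndrome of a large sparse array. The details are in Appendix B.

To choose among capacities we need a rough value of $h$. A *zero test* on a set $S\subseteq[n]$ is an additive sketch with two properties:

- If $x$ and $y$ agree on $S$, their sketches are equal.
- Otherwise their sketches differ with probability at least $3/4$.

We call the test *positive* when the sketches differ. Two bits suffice for a zero test: attach a uniform element of $\mathbb F_2^2$ to each pair $(i,a)$ with $i\in S$ and $a\ne0$, and add the elements of the pairs present in the vector.

For each scale $k$, run $T=16\lceil\ln(8/\delta)\rceil$ independent zero tests. Each uses its own random set, which contains every attribute independently with probability $1/(64k)$. The scale *fires* if at least $T/4$ of its tests are positive.

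**Lemma 11.** *Let $h\le2\sigma$. With probability at least $1-\delta/2$, either no scale fires and $h<64k_0$, or the largest firing scale $k^*$ satisfies $k^*\le h<128k^*$.*

This is also proved in Appendix B.

*Proof of Theorem 1(1).* Store the following independent parts, using failure probability $\delta/2$ in Lemma 10:

- the tests of Lemma 11;
- for each $k\in\mathcal K$, the sketch of Lemma 10 with capacity $128k$ and error $\Delta(k)$;
- a base sketch from Lemma 10 with capacity $64k_0$ and error $\Delta(0)$;
- $\lceil L\rceil$ zero tests on $[n]$.

The last part separates distinct vectors with probability at least $1-\delta$.

To estimate $h$, use the sketch of the largest firing scale, or the base sketch if no scale fires. On the event of Lemma 11, the chosen sketch has capacity at least $h$. Its error parameter is at most $\Delta(h)$, because $\Delta$ is non-decreasing. It is independent of the tests, so the total failure probability is at most $\delta$.

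For the size, note that $\Psi(128k,D)\le128^2\,\Psi(k,D)$. The tests take $O(L)$ bits per scale. The base sketch takes $O(L)$ bits, since $k_0<128\Delta(0)$. As $\Psi(k,\Delta(k))\ge L$ for every scale, the total is $O(B^*)$. ∎

### 3.5 Complexity analysis

RankSketch processes a non-missing attribute with at most $t$ additions of $t$-bit rows. Estimation takes $O(mt^2)$ row operations and a binary search in a table of $g$.

This table is computed once. Reducing a matrix of rank $r$ to $\mathrm{diag}(I_r,0)$ shows that a random term $uw^{\mathsf T}$ raises its rank with probability $(1-2^{r-t})^2$ and lowers it with probability $2^{r-1}(2^r-1)4^{-t}$. Each differing attribute applies this step to a given cell with probability $\beta/m$. Hence $g(0),\dots,g(k)$ can be computed in $O(kt)$ arithmetic operations.

The syndrome case of Lemma 10 is decoded by exhaustive search, and we claim only a size bound for it. It can be avoided in the main applications. In Corollary 2(a) with $\delta\ge\sigma^{-O(1)}$, the condition $D=O(\ell)$ forces $\Psi(\sigma,D)=\Omega(\sigma\log\sigma)$, which pays for the exact RankSketch of Lemma 9(b). Appendix E shows that Corollary 2(c) does not need syndromes either.

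### 3.6 Sketch updating

When attribute $i$ changes from $a$ to $a'$, an additive sketch is updated by adding $\xi_i(a')-\xi_i(a)$. This covers insertion, deletion and replacement, which are the updates considered in [1].

If only the increment $a'-a$ is known, we need a linear sketch. For a linear zero test, choose $p$ uniformly among the $8\lceil\log_2(c+1)\rceil$ smallest primes that are at least $11$. Store $\sum_{i\in S}r_ix_i\bmod p$, where the $r_i$ are uniform residues. A non-zero difference $x_i-y_i$ has at most $\log_2c$ prime divisors, so the test misses it with probability at most $\frac18+\frac1{11}<\frac14$. The test takes $O(\log\log(c+3))$ bits.

The probability of a miss now depends on the input, so we cannot correct for it with a fixed table. Making every test fail with probability $O(\varepsilon)$ would cost the extra $\log(1/\varepsilon)$ bits per cell seen in [4]. Instead we repeat the test on geometrically shrinking subsamples, and use the repetitions to estimate the misses.

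**Lemma 12.** *For $k\ge2$ and $1\le D\le k$, there is a sketch made of $O(Lk^2/D^2)$ zero tests such that $\Pr[|\hat h-h|\ge D]\le\delta$ whenever $h\le k$.*

The proof is in Appendix C.

*Proof of Theorem 3.* Repeat the proof of Theorem 1(1) with linear zero tests, using Lemma 12 in place of Lemma 10. Scale $k$ uses $O(L(k/\Delta(k))^2)$ tests, and the base sketch uses $O(L)$. Sparsity entered that proof only through $h\le2\sigma$. ∎

For the Hamming norm, take $y=0$, $\sigma=\max\{n,128\}$, $\delta=1/4$ and $\Delta(h)=\max\{1,\varepsilon h\}$, where we may assume $\varepsilon\le1/64$. There are $O(\log n)$ scales, each with $k/\Delta(k)\le1/\varepsilon$.

For non-uniform streaming algorithms this bound also covers the random bits, by Newman's argument [19]. The output depends only on the final vector. Hoeffding's inequality and a union bound over the $(2c+1)^n$ vectors give a fixed list of $O(n\log(c+1))$ seeds on which the failure probability is at most $1/3$ for every vector. An index into this list takes $O(\log n+\log\log(c+3))$ bits. Unlike [4], we do not claim constant update time.

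## 4 Lower bound

Mutual information is measured in nats. Let $X$ be uniform on $[q]^s$, where $q\ge2$. For $\tau\in(0,1]$, a *$\tau$-copy* of $X$ is obtained by independently keeping each coordinate with probability $\tau$ and otherwise redrawing it uniformly. For $v>0$, put $\kappa(v)=\ln(1+\tau v)/\ln(1+v)$.

**Lemma 13.** *The function $\kappa$ is non-decreasing and at least $\tau$. If $Y$ is a $\tau$-copy of $X$ and $U-X-Y$ is a Markov chain, then*
$$I(U;Y)\le2\tau\,\kappa(q-1)\,I(U;X).$$

Consider a $(\Delta,\delta)$-accurate sketch of $B$ bits. Let $R$ denote all the randomness of the sketch and the estimator. We may assume $\delta\le1/100$: otherwise, take the median of a constant number of copies and set $\delta=1/100$. This changes $B$ and $L$ by constant factors.

For each scale $k$, define the following quantities, all of which depend on $k$:
$$D=\Delta(k),\quad s=\frac k4,\quad \tau=\frac{16D}{s},\quad q_0=\frac{s}{2D}\big(e^{L/D}-1\big),\quad q=\max\{2,\lceil q_0\rceil\}.$$
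Since $D\le k/64$, we have $\tau\le1$.

Draw $X^k$ uniformly from $[q]^s$, independently for different scales. Its one-hot encoding is a binary block of length $sq$ and weight $s$. Let $x$ be the concatenation of these blocks, padded with zeros. Its weight is less than $\sigma/2$. The blocks occupy at most $\sigma+\sigma^2/(16\delta)$ coordinates, which the hypothesis on $n$ allows even after the adjustment of $\delta$. Write $X^{>k}$ for the collection of $X^{k'}$ with $k'>k$.

**Lemma 14.** *For every scale $k$,*
$$I\big(\phi(x);X^k\mid R,X^{>k}\big)=\Omega\big(\Psi(k,\Delta(k))\big).$$

The idea is that the estimator can tell a $\tau$-copy of $X^k$ from an independent string, with false-positive probability at most $2\delta$. This requires $\Omega(L)$ nats of information about the copy. By Lemma 13, it requires much more information about $X^k$ itself. Both lemmas are proved in Appendix D.

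*Proof of Theorem 1(2).* By the chain rule and Lemma 14,
$$B\ln2\ \ge\ I\big(\phi(x);(X^k)_{k\in\mathcal K}\mid R\big)=\sum_{k\in\mathcal K}I\big(\phi(x);X^k\mid R,X^{>k}\big)=\Omega(B^*).\qquad∎$$

## 5 Conclusion

We have determined how many bits are needed to sketch sparse categorical vectors for Hamming distance, for every error profile and failure probability. Each distance scale has its own cost, and these costs add. The optimum is attained by sketches that can be built in one pass and updated.

Our results are theoretical, and we have not optimised the constants. RankSketch also uses the sum-rank metric, so software that relies on the Hamming metric between sketches cannot use it unchanged. It remains open whether the same trade-off is possible when the estimator sees only the Hamming distance between two sketches.

## Appendix A: Proof from Section 3.3

*Proof of Lemma 8.* Put $V=8\beta h2^{-t/2}$.

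**One cell.** Given $N_1=N$, we have $0\le Z_1\le N$. Adding the terms one at a time and applying Lemma 5 gives
$$\Pr[Z_1>0\mid N_1=N]\le\sum_{r<N}2^{r+1-t}\le2^{N+1-t}.$$
Since $2N\le2^N$,
$$\mathbb E[Z_1^22^{Z_1}\mid N_1=N]\le2^{1-t}N^24^N\le2^{-t}N8^N.$$
Now $N_1\sim\mathrm{Bin}(h,\beta/m)$ and $\beta h/m\le t/24$, so
$$\mathbb E[N_18^{N_1}]=\frac{8\beta h}{m}\Big(1+\frac{7\beta}m\Big)^{h-1}\le\frac{8\beta h}{m}e^{7t/24}\le\frac{8\beta h}{m}2^{t/2}.$$
Thus $\mathbb E[Z_1^22^{Z_1}]\le V/m$. In particular $\mathbb EZ\le V$.

For $|\theta|\le\ln2$ and $z\ge0$, Taylor's theorem gives $e^{\theta z}\le1+\theta z+\theta^2z^22^z/2$. Therefore
$$\mathbb Ee^{\theta Z_1}\le\exp\Big(\theta\,\mathbb EZ_1+\frac{\theta^2V}{2m}\Big).\tag{2}$$

**All cells.** The bin loads of independently thrown balls are negatively associated [20]. Consequently,
$$\mathbb E\prod_jG_j(N_j)\le\prod_j\mathbb EG_j(N_j)$$
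for non-negative functions $G_j$ that are all non-decreasing or all non-increasing. We apply this with the discarded attributes forming one extra bin.

Give each cell its own independent sequence of random terms $uw^{\mathsf T}$, and let it use the first $N_j$ of them. By Observation 4, this yields the correct joint distribution. Once the sequences are fixed, $Z_j$ is a non-decreasing function of $N_j$, because one term raises the rank by at most one.

Apply the inequality to the functions $e^{\theta Z_j}$, and then average over the independent sequences. This gives $\mathbb Ee^{\theta Z}\le(\mathbb Ee^{\theta Z_1})^m$. By (2),
$$\mathbb Ee^{\theta(Z-\mathbb EZ)}\le e^{\theta^2V/2}\qquad(|\theta|\le\ln2).$$

Let $K=\sum_jN_j\sim\mathrm{Bin}(h,\beta)$. The inequality $e^z\le1+z+z^2$ for $|z|\le\ln2$ gives
$$\mathbb Ee^{\theta(K-\mathbb EK)}\le e^{\theta^2h\beta(1-\beta)}\qquad(|\theta|\le\ln2).$$

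**Tails.** Suppose $\mathbb Ee^{\theta W}\le e^{\theta^2v/2}$ for $|\theta|\le\ln2$. Markov's inequality with $|\theta|=\min\{\ln2,\sqrt{2\ell/v}\}$ yields
$$\Pr\big[|W|\ge\sqrt{2v\ell}+\tfrac32\ell\big]\le2e^{-\ell}=\delta/2.$$
Apply this to $Z-\mathbb EZ$ with $v=V$, and to $K-\mathbb EK$ with $v=2h\beta(1-\beta)$. Since $f=K-Z$, the lemma follows. ∎

## Appendix B: Proofs from Section 3.4

*Proof of Lemma 10.* Note that $\ell=\Theta(L)$. Put $\gamma=48^2k\ell/D^2$, so that $\sqrt{k\ell/\gamma}=D/48$.

**Case 1: $\gamma\le1$.** Use RankSketch with $t=4$ and $\beta=\gamma$. The error bound of Lemma 9(a) is at most
$$D/3+D^2/(192k)<D.$$
The size is at most $96\gamma k+16=O(k^2L/D^2)$. This is $O(\Psi(k,D))$ because $kL/D^2\le1$.

**Case 2: $\gamma>1$ and $D\ge24\ell$.** Use $\beta=1$ and $t=4+\lceil2\log_2\gamma\rceil$. The error bound is at most $D/6+D/2<D$. Since $\gamma\le96k$, we have $t=O(k)$. The size is therefore $O(kt)=O(k\ln(1+kL/D^2))$.

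**Case 3: $D<24\ell$.** Let $b$ be the least integer with
$$2^b\ge(4ek/D)\,e^{2L/D}.$$
In this case $L/D=\Omega(1)$, so $kb=O(\Psi(k,D))$.

Consider an array over $\mathbb F_2$ with $k2^b$ rows and $2^b$ columns. Give each attribute $i$ a uniform row. Give each pair $(i,a)$ with $a\ne0$ a uniform column. Starting from zero, form $z(x)$ by flipping, for each $i$ with $x_i\ne0$, the entry in the row of $i$ and the column of $(i,x_i)$. Then $z(x)-z(y)$ has at most $2k$ ones. Let $\hat h\le h$ be its number of non-zero rows.

Expose the differing attributes in order. Call an attribute *bad* if its row was used by an earlier one, or if its two values are non-zero and receive the same column. Whatever happened earlier, it is bad with probability at most $2^{1-b}$.

A row holding one attribute contributes to $h-\hat h$ only if that attribute is bad. A row holding $N\ge2$ attributes contributes at most $N$ and contains at least $N-1$ bad ones. So $h-\hat h\ge D$ requires at least $j=\lceil D/2\rceil$ bad attributes. This has probability at most
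$$\binom kj2^{(1-b)j}\le\Big(\frac{4ek}{D2^b}\Big)^j\le e^{-2Lj/D}\le\delta.$$

It remains to compress $z(x)$. There are at most $(e4^b/4)^{4k}\le2^{8bk}$ arrays with at most $4k$ ones. By a union bound over random linear maps, some linear map $H$ into $\mathbb F_2^{8bk+1}$ sends none of the non-zero ones to zero. Fix such an $H$ and store $Hz(x)$. The map $H$ is injective on arrays with at most $2k$ ones. Hence the two sketches determine $z(x)-z(y)$, and so they determine $\hat h$. If no such array fits, which can happen only when $h>k$, output $0$. ∎

*Proof of Lemma 11.* At scale $k$, a test is positive with probability at most $h/(64k)$. The scale therefore fires with probability at most
$$\binom{T}{T/4}\Big(\frac h{64k}\Big)^{T/4}\le\Big(\frac h{4k}\Big)^{T/4}.$$
Summing over the scales $k>h$ gives at most $2\cdot4^{-T/4}\le\delta/4$.

If $h\ge64k_0$, let $k'$ be the largest scale with $k'\le h/64$. Since $h\le2\sigma$, the number $2k'$ is also a scale, and so $h<128k'$. A test at scale $k'$ is positive with probability at least $\frac34(1-e^{-1})>0.47$. By Hoeffding's inequality, $k'$ fails to fire with probability at most $e^{-2(0.22)^2T}\le\delta/8$.

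Exclude these two events. Every firing scale is then at most $h$. If $h\ge64k_0$, some scale fires and $k^*\ge k'>h/128$. If $h<64k_0$, either no scale fires or $h<64k^*$. ∎

## Appendix C: Proof from Section 3.6

*Proof of Lemma 12.* Let $N=2^J$ be the least power of two that is at least $(192k/D)^2$. Draw independent sets $S_1,\dots,S_{N/2}$, each containing every attribute independently with probability $1/k$. For $a=1,\dots,J$, run an $a$-th independent zero test on each of the first $N/2^a$ sets. This uses fewer than $N$ tests.

For the analysis, extend the tests on each set to an infinite independent sequence. Let $F_j$ be the index of the first positive test on $S_j$, with $F_j=\infty$ if there is none. Then
$$\Pr[F_j<\infty]=\alpha(h):=1-(1-1/k)^h.$$
Also $\Pr[F_j=a]\le4^{1-a}$ and $\Pr[J<F_j<\infty]\le4^{-J}$.

For $j\le N/2^a$, the first $a$ tests on $S_j$ are stored. The estimator can therefore compute
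$$\hat\alpha=\sum_{a=1}^J\frac{2^a}N\,\big|\{j\le N/2^a:F_j=a\}\big|.$$
The $a$-th summand has mean $\Pr[F_1=a]$. Its standard deviation is at most $\sqrt{4^{1-a}2^a/N}=2^{1-a/2}/\sqrt N$. The triangle inequality in $L^2$, which needs no independence between the summands, gives
$$\big(\mathbb E(\hat\alpha-\alpha(h))^2\big)^{1/2}\le4^{-J}+\sum_{a\ge1}\frac{2^{1-a/2}}{\sqrt N}\le\frac6{\sqrt N}.$$
Thus $|\hat\alpha-\alpha(h)|<24/\sqrt N$ with probability at least $15/16$.

Choose $\hat h\in\{0,\dots,k\}$ to minimise $|\alpha(\hat h)-\hat\alpha|$. On this range, consecutive values of $\alpha$ differ by at least $1/(4k)$. Hence, with probability at least $15/16$,
$$|\hat h-h|\le8k\,|\hat\alpha-\alpha(h)|<192k/\sqrt N\le D.$$
The median of $O(L)$ independent copies fails with probability at most $\delta$. ∎

## Appendix D: Proofs from Section 4

Let $\chi(v)=(1+v)\ln(1+v)-v=\int_0^v\ln(1+z)\,dz$. The integrand is concave and increasing, so
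$$\tfrac12v\ln(1+v)\le\chi(v)\le v\ln(1+v)\qquad(v\ge0).\tag{3}$$
For $-1\le v\le0$, the expansion $\chi(v)=\sum_{j\ge2}|v|^j/(j(j-1))$ gives
$$v^2/2\le\chi(v)\le v^2.\tag{4}$$

*Proof of Lemma 13.* The function $w\mapsto\ln(1-\tau+\tau e^w)$ is convex, vanishes at $0$, and has derivative $\tau$ there. Its ratio to $w>0$ is therefore non-decreasing and at least $\tau$. Substituting $w=\ln(1+v)$ proves the claims about $\kappa$.

Put $\eta=2\tau\kappa(q-1)$, so that $\eta\ge2\tau^2$. By (3) and (4),
$$\chi(\tau v)\le\eta\,\chi(v)\qquad(-1\le v\le q-1).$$
A distribution on $[q]$ with masses $(1+v_a)/q$ has relative entropy $\frac1q\sum_a\chi(v_a)$ from the uniform distribution. Taking a $\tau$-copy replaces each $v_a$ by $\tau v_a$. Applying this to the law of $X$ given $U$, and averaging over $U$, proves the case $s=1$.

For general $s$, both $X$ and $Y$ have independent coordinates. Hence
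$$I(U;Y)=\sum_iI(U,Y_{<i};Y_i)\le\sum_iI(U,X_{<i};Y_i)\le\eta\sum_iI(U,X_{<i};X_i)=\eta\,I(U;X).$$
The first inequality holds because $Y_{<i}$ is obtained from $X_{<i}$ using independent noise. The second is the case $s=1$. ∎

*Proof of Lemma 14.* Fix $k$ and let $U=(\phi(x),R,X^{>k})$. Since $X^k$ is independent of $(R,X^{>k})$, the quantity to be bounded equals $I(U;X^k)$.

**The query.** Given $Y\in[q]^s$, define a vector $y$ that equals $x$ on the blocks above $k$, is the one-hot encoding of $Y$ on block $k$, and is zero elsewhere. It is $\sigma$-sparse. Let $A$ be the number of coordinates where $X^k$ and $Y$ agree. Then
$$HD(x,y)=w+2(s-A)\le k,$$
where $w<k/4$ is the fixed total weight of the lower blocks. The estimate $\hat A=s-(\hat h-w)/2$ is a function of $(U,Y)$. Since $\Delta$ is non-decreasing, $|\hat A-A|<D/2$ with probability at least $1-\delta$ for each fixed input pair.

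Let $\lambda=s/q$, and let $E$ be the event $\hat A\ge\lambda+5D/2$. We consider two ways of drawing $Y$.

**Independent query.** Under $P$, the string $Y$ is uniform and independent of everything else. Then $A$ is binomial with mean $\lambda$. The Chernoff bound states that $P[A\ge\lambda+a]\le e^{-\lambda\chi(a/\lambda)}$. With (3), it gives
$$P[A\ge\lambda+2D]\le e^{-D\ln(1+2D/\lambda)}\le\delta,$$
because $q\ge q_0$ implies $2D/\lambda\ge e^{L/D}-1$. Hence $P(E)\le2\delta$.

**Correlated query.** Under $Q$, the string $Y$ is a $\tau$-copy of $X^k$. Then $A$ is binomial with mean $\lambda+\mu$, where
$$\mu=\tau s(1-1/q)\ge8D\ge8.$$
Since $L\ge\ln100>4$, we have $\lambda\le2D^2/L\le\mu^2/128$. Chebyshev's inequality gives
$$Q[A<\lambda+3D]\le\frac{\lambda+\mu}{(5\mu/8)^2}\le\frac{64}{25}\Big(\frac1{128}+\frac18\Big)=0.34.$$
Hence $Q(E)\ge1-0.34-\delta\ge0.65$.

**Information about the query.** The law of $(U,Y)$ under $P$ is the product of its marginals under $Q$. Applying data processing to the indicator of $E$,
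$$I_Q(U;Y)\ge Q(E)\ln\frac1{P(E)}-\ln2\ge0.65(L-\ln2)-\ln2\ge L/3.\tag{5}$$

**Information about the input.** We claim that $\kappa(q-1)\le2\kappa(q_0)$. If $q_0\ge1$, this follows from $q-1\le q_0$. Otherwise $q=2$, and $\kappa(1)\le\tau/\ln2\le2\kappa(q_0)$.

By Bernoulli's inequality,
$$\ln(1+\tau q_0)=\ln\big(1+8(e^{L/D}-1)\big)\le8L/D.$$
Since $\tau=64D/k$, the coefficient in Lemma 13 is at most
$$4\tau\kappa(q_0)\le\frac{2048\,L}{k\ln(1+q_0)}.$$
Together with (5), this gives $I(U;X^k)\ge k\ln(1+q_0)/6144$.

Finally, $s/(2D)\ge1$ implies $\ln(1+q_0)\ge L/D$. Also $q_0\ge kL/(8D^2)$ implies $\ln(1+q_0)\ge\frac18\ln(1+kL/D^2)$. Therefore $k\ln(1+q_0)\ge\Psi(k,D)/9$. ∎

## Appendix E: Proof of Corollary 2

In each case we evaluate $B^*$ and apply Theorem 1.

**(a)** We have $\Psi(k/2,D)\le\Psi(k,D)/2$, and the largest scale exceeds $\sigma/2$. Hence $B^*=\Theta(\Psi(\sigma,D))$.

**(b)** Put $k_1=L/\varepsilon^2$. Each scale $k>k_1/2$ contributes $\Theta(k_1)$, and there are $\Theta(\ln(2+\sigma/k_1))$ such scales.

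For $k\le k_1$, the first term of $\Psi$ is at most $k\ln(1+k_1/k)\le\sqrt{kk_1}$. These terms sum to $O(k_1)$. The second term is at most $L/\varepsilon$, with equality for $k\ge1/\varepsilon$. These terms sum to $\Theta(\varepsilon^{-1}L\ln(L/\varepsilon))$. Since $\varepsilon^{-1}L\ln(1/\varepsilon)\le k_1$, the formula follows.

**(c)** Take $\Delta(h)=\max\{1,\sqrt{hL}\,e^{-\sqrt{\sigma/h}}\}$, where the second expression is read as $0$ at $h=0$. For $h\le\sigma/\ln^2\sigma$ that expression is less than $1$. For larger $h$ it is at most $h/64$ once $\sigma$ is large. So $\Delta$ is a profile. Since $\hat h$ is an integer, $|\hat h-h|<\Delta(h)$ implies the stated bound.

The first term of $\Psi(k,\Delta(k))$ is at most
$$k\ln\big(1+e^{2\sqrt{\sigma/k}}\big)\le3\sqrt{\sigma k},$$
and these terms sum to $O(\sigma)$.

For $k\ge16\sigma/\ln^2\sigma$, we have $\Delta(k)\ge4\sigma^{1/4}/\ln\sigma\ge24\ln(8/\delta)$, so the second term is at most $k$. The second terms of the smaller scales sum to at most $32\sigma L/\ln^2\sigma$. Hence $B^*=O(\sigma)$.

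Only these smaller scales and the base sketch can fall under Case 3 of Lemma 10. Using Lemma 9(b) for them instead costs $O(k\ln^2\sigma+\ln^4\sigma)$ bits at scale $k$, which is again $O(\sigma)$ in total.

**(d)** The function is a profile by the same check as in (c). For $k\ge4\sigma/\ln\sigma$ we have $\Delta(k)=\sqrt k\,e^{-\sigma/k}$, and so
$$\Psi(k,\Delta(k))=k\ln\big(1+Le^{2\sigma/k}\big)+O(k)=\Theta(\sigma).$$
There are $\Theta(\log\log\sigma)$ such scales. Each smaller scale contributes $O(k\ln\sigma)$, for a total of $O(\sigma)$. ∎
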